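\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\Rt}{\widetilde{\mathcal{R}}_{\sigma,\mathcal{N}}}
\newcommand*{\eye}{\mathbf{1}}
\newcommand*{\hsig}{\hat{\sigma}}
\newcommand*{\htau}{\hat{\tau}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of a trace inequality \\ in quantum information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cN$ be a completely positive and trace preserving (cptp) map in finite dimensions.
Sharma showed that
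$\tr \exp\{\log\sigma + \cN^\dag[\log\cN(\tau) - \log\cN(\sigma)]\} \leqslant \tr\tau$
for nonnegative $\sigma$ and $\tau$ with $\supp(\tau) \subseteq \supp(\sigma)$, where the
exponent is compressed to, and exponentiated on, the support of $\tau$.
We give a short proof from the Cauchy-Schwarz inequality and the scalar three-lines theorem.
It uses no entropy inequality, no matrix convexity theorem, and no regularization of singular
matrices. A variant covers all positive trace preserving maps.
\end{abstract}

\section{Introduction}

All Hilbert spaces below have finite dimension, and logarithms are natural. The relative entropy
of a density matrix $\rho$ with respect to a nonnegative $\sigma$ with
$\supp(\rho) \subseteq \supp(\sigma)$ is $S(\rho\|\sigma) \equiv \tr\rho(\log\rho - \log\sigma)$.
Its monotonicity under a cptp map $\cN$ \cite{lindblad} is the inequality
\begin{equation}
\label{mono}
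\Delta(\rho,\sigma,\cN) \equiv S(\rho\|\sigma) - S[\cN(\rho)\|\cN(\sigma)] \geqslant 0.
\end{equation}

While studying equality in \eqref{mono}, Ruskai \cite{ruskai} asked whether
\begin{equation}
\label{strict}
\tr \exp\left\{\log\sigma + \cN^\dag\left[\log\cN(\tau) - \log\cN(\sigma)\right]\right\}
\leqslant \tr\tau
\end{equation}
when the matrices involved are strictly positive. Datta and Wilde \cite{datta-wilde} answered
this affirmatively, using Epstein's concavity theorem and a limit in a R\'enyi parameter.
Sharma \cite{sharma} formulated and proved the version for nonnegative matrices. That proof
combines the Golden-Thompson inequality, its extension to unitarily invariant norms, and Lieb's
triple matrix inequality \cite{lieb} with a two-parameter regularization.

A later inequality of Carlen \cite{carlen} contains \eqref{strict}, even for positive trace
preserving maps. Its derivation is brief, but it takes \eqref{mono} as an input, and
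\eqref{mono} carries the whole difficulty (see Section \ref{discuss}).

Complex interpolation has a long history in this subject \cite{lieb,beigi,wilde,sbt}.
The work closest to ours is that of Yang \cite{yang}, who considers, for strictly positive states,
the scalar function
\begin{equation}
\label{yang}
z \mapsto \tr\left\{\rho^{1-z}\sigma^z\,\cN^\dag\left[\cN(\sigma)^{-z}\cN(\rho)^z\right]\right\},
\qquad 0 \leqslant \re z \leqslant 1/2.
\end{equation}
Its derivative at $0$ is $-\Delta(\rho,\sigma,\cN)$, and Yang obtains an exact formula for
$\Delta$ from the Poisson integral. Our observation is that if the first factor $\rho^{1-z}$ is
replaced by the same power of \emph{the matrix whose trace is to be bounded}, then the value at
$0$ becomes that trace and the derivative at $0$ vanishes. The trace inequality can then be read
off from the three-lines theorem.

This leads to the following.
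\begin{itemize}
\item A direct proof of Sharma's theorem with no loss of generality, in which singular and
strictly positive matrices are handled by the same computation.
\item A symmetrized form of the proof, in which complete positivity is weakened to positivity at
the cost of quoting the Russo-Dye theorem.
\end{itemize}

Beyond linear algebra, the main proof needs only Hadamard's three-lines theorem
\cite[Theorem 12.8]{rudin} in the following form. Let $a > 0$ and let
$f : \mathbb{C} \to \mathbb{C}$ be entire and bounded on $0 \leqslant \re z \leqslant a$.
If $M_0, M_a > 0$ bound $|f|$ on the lines $\re z = 0$ and $\re z = a$ respectively, then
\begin{equation}
\label{three}
|f(x)| \leqslant M_0^{1-x/a} M_a^{x/a}, \qquad 0 \leqslant x \leqslant a.
\end{equation}

\section{Main result}

We now state Sharma's theorem and prove it. Two elementary facts, one on supports and the other
a form of the Cauchy-Schwarz inequality, are verified in Appendix \ref{lemmata}. Positive maps are
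treated in Appendix \ref{positive}.

Functions of a nonnegative matrix are taken on its support. That is, if $X = \sum_k x_k P_k$,
where the $x_k$ are the nonzero eigenvalues and the $P_k$ their spectral projectors, then
\begin{equation}
\log X \equiv \sum_k (\log x_k) P_k, \qquad
X^z \equiv \sum_k e^{z \log x_k} P_k \quad (z \in \mathbb{C}), \qquad
\Pi_X \equiv X^0.
\end{equation}
Thus $X^z X^w = X^{z+w}$, $(X^z)^\dag = X^{\bar z}$, and the derivative of $X^z$ at $0$ is
$\log X$. For $\re z = 0$ we have $\|X^z\| \leqslant 1$, where $\|\cdot\|$ is the operator norm.
The adjoint map satisfies $\tr[X\cN^\dag(Y)] = \tr[\cN(X)Y]$ for all $X$ and $Y$.

\begin{definition}[Sharma \cite{sharma}]
\label{def}
For a cptp map $\cN$ and nonnegative $\sigma$, $\tau$ with
$\supp(\tau) \subseteq \supp(\sigma)$, put
\begin{align}
\label{omega}
\Omega_{\sigma,\cN}(\tau) & \equiv \Pi_\tau \left\{\log\sigma +
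\cN^\dag\left[\log\cN(\tau) - \log\cN(\sigma)\right]\right\} \Pi_\tau, \\
\label{rmap}
\Rt(\tau) & \equiv \Pi_\tau \exp\left[\Omega_{\sigma,\cN}(\tau)\right] \Pi_\tau.
\end{align}
\end{definition}

\begin{theorem}[Theorem 1 of Ref.~\cite{sharma}]
\label{main}
For $\cN$, $\sigma$, $\tau$ as in Definition \ref{def}, we have
$\tr\Rt(\tau) \leqslant \tr\tau$.
\end{theorem}

\begin{proof}
Both sides vanish if $\tau = 0$, so let $\tau \neq 0$. Abbreviate
\[
\Omega \equiv \Omega_{\sigma,\cN}(\tau), \quad R \equiv \Rt(\tau), \quad
\hsig \equiv \cN(\sigma), \quad \htau \equiv \cN(\tau), \quad
r \equiv \tr R, \quad t \equiv \tr\tau = \tr\htau.
\]
Then $\supp(R) = \supp(\tau)$, $\log R = \Omega$, and $r, t > 0$. Lemma \ref{support}, applied to
the pairs $(\tau,\sigma)$ and $(R,\tau)$, gives
\begin{equation}
\label{proj}
\Pi_{\hsig}\Pi_{\htau} = \Pi_{\htau}, \qquad
\Pi_{\htau}\,\cN(R) = \cN(R), \qquad
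\cN^\dag(\Pi_{\htau})\,R = R.
\end{equation}
Define
\begin{equation}
\label{f}
f(z) \equiv \tr\left[R^{1-z}\sigma^z\,\cN^\dag\left(\hsig^{-z}\htau^z\right)\right].
\end{equation}
This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$, so it is
entire and bounded on every vertical strip.

We first look at the origin. Since $R\,\Pi_\sigma = R$, \eqref{proj} gives
$f(0) = \tr[R\,\cN^\dag(\Pi_{\htau})] = r$. Moreover,
\begin{align}
f'(0) & = \tr\left[R(\log\sigma - \Omega)\,\cN^\dag(\Pi_{\htau})\right]
+ \tr\left\{\cN(R)\left[\log\htau - (\log\hsig)\Pi_{\htau}\right]\right\} \nonumber \\
\label{deriv}
& = \tr\left\{R\left[\log\sigma + \cN^\dag(\log\htau - \log\hsig) - \Omega\right]\right\} = 0,
\end{align}
where the first equality is the product rule, the second removes the projectors by \eqref{proj}
and cyclicity of the trace, and the third follows from \eqref{omega} and
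$R = \Pi_\tau R\,\Pi_\tau$.

Next we bound $f$ on two lines. Put $W \equiv \hsig^{-z}\htau^z$. By Lemma \ref{cs}, every
factorization $R^{1-z}\sigma^z = XY$ gives
\begin{equation}
|f(z)|^2 \leqslant \tr(X^\dag X)\,\tr\left[W^\dag\cN(Y^\dag Y)W\right].
\end{equation}
For $\re z = 0$, take $X = R^{1/2}$ and $Y = R^{1/2-z}\sigma^z$. Here $\|W\| \leqslant 1$ and
$YY^\dag = R$, so
\begin{equation}
\label{left}
|f(z)|^2 \leqslant r \tr\cN(Y^\dag Y) = r^2.
\end{equation}
For $\re z = 1/2$, take $X = R^{1-z}$ and $Y = \sigma^z$. Here $X^\dag X = R$ and
$Y^\dag Y = \sigma$, so
\begin{equation}
\label{right}
|f(z)|^2 \leqslant r \tr\left(W^\dag\hsig W\right)
= r \tr\left(\htau^{\bar z}\,\Pi_{\hsig}\,\htau^z\right) = rt.
\end{equation}

Inserting \eqref{left} and \eqref{right} in \eqref{three} with $a = 1/2$, we obtain
\begin{equation}
\label{last}
\re f(x) \leqslant |f(x)| \leqslant r\,(t/r)^x, \qquad 0 \leqslant x \leqslant 1/2.
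\end{equation}
The two ends of \eqref{last} agree at $x = 0$. Comparing their right derivatives there gives
$0 = \re f'(0) \leqslant r\log(t/r)$, that is, $r \leqslant t$.
\end{proof}

\section{Discussion}
\label{discuss}

We explain why \eqref{mono} was not used as an input, and compare the proof with those that pass
through it. Recall Klein's inequality in the form $S(\rho\|X) \geqslant -\log\tr X$ for a density
matrix $\rho$ and a nonnegative $X$ with $\supp(\rho) \subseteq \supp(X)$.

As noted in Ref.~\cite{sharma}, Theorem \ref{main} implies \eqref{mono}, because
\begin{equation}
\Delta(\rho,\sigma,\cN) = S\big[\rho\,\big\|\,\Rt(\rho)\big]
\geqslant -\log\tr\Rt(\rho) \geqslant 0.
\end{equation}
Conversely, in the notation of the proof, the density matrix $\omega \equiv R/r$ satisfies
\begin{equation}
\label{gibbs}
-\log r = \Delta(\omega,\sigma,\cN) + S[\cN(\omega)\|\htau].
\end{equation}
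The first term is nonnegative by \eqref{mono} and the second is at least $-\log t$ by Klein's
inequality, so $r \leqslant t$. This is Carlen's argument \cite{carlen}, written at the maximizer
of the Gibbs variational principle and restricted to supports. Theorem \ref{main} and
\eqref{mono} are therefore reformulations of each other, and a self-contained proof by way of
\eqref{gibbs} has to include a proof of \eqref{mono}.

Several short proofs of \eqref{mono} are available. Petz \cite{petz} uses relative modular
operators together with operator inequalities for the logarithm. Frenkel \cite{frenkel} uses an
integral representation of the relative entropy, which Yoeli and Gour \cite{yoeli-gour} have
recently derived in half a page and without complex analysis. Yang \cite{yang} differentiates the
Poisson integral of \eqref{yang} at the boundary, for strictly positive states. To reach
Theorem \ref{main} along any of these routes, one sets up the representation, deduces
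\eqref{mono}, and then applies \eqref{gibbs} and Klein's inequality. In the proof above, the single
estimate \eqref{last} does the work of all these stages. Its only noncommutative content is in
\eqref{left} and \eqref{right}, which are the same Cauchy-Schwarz inequality with the product
$R^{1-z}\sigma^z$ split at two different places.

\section{Conclusions and Acknowledgements}

Sharma's trace inequality follows from the three-lines theorem applied to one finite exponential
sum whose derivative vanishes at the origin. Singular matrices require only the support identities
\eqref{proj}.

Theorem \ref{main} is due to Sharma \cite{sharma}, and its strictly positive case to Datta and
Wilde \cite{datta-wilde}. The function \eqref{yang}, with Schwarz-type estimates on the same two
lines, appears in Yang's work \cite{yang}, and a matrix-valued precursor is due to Wilde
\cite{wilde}. What we add is the choice of $R$ in \eqref{f} and the resulting direct proof for
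nonnegative matrices.

\appendix

\section{Lemmata}
\label{lemmata}

Both lemmata are standard. For completely positive maps, versions of the first are also in
Ref.~\cite{sharma}.

\begin{lemma}
\label{support}
Let $\cN$ be a positive trace preserving linear map, and let $X$, $Y$ be nonnegative with
$\supp(X) \subseteq \supp(Y)$. Then $\supp[\cN(X)] \subseteq \supp[\cN(Y)]$ and
$\cN^\dag(\Pi_{\cN(Y)})\,X = X$.
\end{lemma}
\begin{proof}
For some $c > 0$ we have $X \leqslant cY$, hence $0 \leqslant \cN(X) \leqslant c\,\cN(Y)$, which
gives the inclusion. Since $\cN^\dag$ is positive and unital,
$Z \equiv \eye - \cN^\dag(\Pi_{\cN(Y)}) = \cN^\dag(\eye - \Pi_{\cN(Y)})$ is nonnegative. By the
inclusion, $\tr(X^{1/2}ZX^{1/2}) = \tr[\cN(X)(\eye - \Pi_{\cN(Y)})] = 0$. Thus
$Z^{1/2}X^{1/2} = 0$, and so $ZX = 0$.
\end{proof}

\begin{lemma}
\label{cs}
For a cptp map $\cN$, matrices $X$, $Y$ on its input space, and $W$ on its output space,
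\begin{equation}
\left|\tr\left[XY\cN^\dag(W)\right]\right|^2 \leqslant
\tr(X^\dag X)\,\tr\left[W^\dag\cN(Y^\dag Y)W\right].
\end{equation}
\end{lemma}
\begin{proof}
Write $\cN(\cdot) = \sum_j K_j(\cdot)K_j^\dag$ with $\sum_j K_j^\dag K_j = \eye$. The trace on the
left is $\sum_j \tr(A_jB_j)$, where $A_j \equiv K_jX$ and $B_j \equiv YK_j^\dag W$. The two factors
on the right are $\sum_j \tr(A_j^\dag A_j)$ and $\sum_j \tr(B_j^\dag B_j)$. The claim is therefore
the Cauchy-Schwarz inequality for the matrix entries.
\end{proof}

\section{Alternate proof for positive maps}
\label{positive}

Complete positivity entered only through Lemma \ref{cs}. It can be avoided by using the following
consequence of the Russo-Dye theorem \cite[Corollary 2.9]{paulsen}: a positive linear map $\cM$
between matrix algebras satisfies
\begin{equation}
\label{rd}
\|\cM(X)\| \leqslant \|\cM(\eye)\|\,\|X\| \qquad \text{for every matrix } X.
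\end{equation}
We apply \eqref{rd} to the same two maps as M\"uller-Hermes and Reeb \cite{mhr}, who follow Beigi
\cite{beigi}. The symmetric ordering of the factors is that of Eq.~(1.16) in
Ref.~\cite{datta-wilde}. For strictly positive matrices, the next statement is contained in
Ref.~\cite{carlen}.

\begin{theorem}
Let $\cN$ be a positive trace preserving linear map, let $\sigma$, $\tau$ be nonnegative with
$\supp(\tau) \subseteq \supp(\sigma)$, and define $\Rt(\tau)$ by \eqref{omega} and \eqref{rmap}.
Then $\tr\Rt(\tau) \leqslant \tr\tau$.
\end{theorem}
\begin{proof}
Let $\tau \neq 0$ and keep the notation from the proof of Theorem \ref{main}. The identities
\eqref{proj} remain valid. In place of $f$, use
\begin{equation}
g(z) \equiv \tr\left[\sigma^{z/2}R^{1-z}\sigma^{z/2}\,
\cN^\dag\left(\hsig^{-z/2}\htau^z\hsig^{-z/2}\right)\right],
\end{equation}
which is again entire and bounded on vertical strips, with $g(0) = r$. Writing
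$A \circ B \equiv (AB + BA)/2$, we have
\begin{equation}
g'(0) = \tr\left\{\left[R \circ (\log\sigma - \Omega)\right]\cN^\dag(\Pi_{\htau})\right\}
+ \tr\left\{\cN(R)\left[\log\htau - \Pi_{\htau} \circ \log\hsig\right]\right\}.
\end{equation}
By \eqref{proj} and the adjoint identities, this reduces to \eqref{deriv}, so $g'(0) = 0$.

We now use $|\tr(AB)| \leqslant \|A\|_1\|B\|$, where $\|\cdot\|_1$ is the trace norm. For real $y$,
\eqref{rd} applied to the unital map $\cN^\dag$ gives
\begin{equation}
|g(iy)| \leqslant \left\|\sigma^{iy/2}R^{1-iy}\sigma^{iy/2}\right\|_1
\left\|\hsig^{-iy/2}\htau^{iy}\hsig^{-iy/2}\right\| \leqslant r.
\end{equation}
The map $\cM(X) \equiv \hsig^{-1/2}\cN(\sigma^{1/2}X\sigma^{1/2})\,\hsig^{-1/2}$ is positive with
$\cM(\eye) = \Pi_{\hsig}$, so \eqref{rd} also gives
\begin{equation}
|g(1+iy)| = \left|\tr\left[\cM\left(\sigma^{iy/2}R^{-iy}\sigma^{iy/2}\right)
\hsig^{-iy/2}\htau^{1+iy}\hsig^{-iy/2}\right]\right| \leqslant \|\htau\|_1 = t.
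\end{equation}
By \eqref{three} with $a = 1$, $\re g(x) \leqslant r\,(t/r)^x$ for $0 \leqslant x \leqslant 1$,
with equality at $x = 0$. The right derivatives at $0$ again yield $0 \leqslant r\log(t/r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lindblad}
G.~Lindblad, Completely positive maps and entropy inequalities,
\emph{Commun. Math. Phys.} \textbf{40}, 147--151 (1975).

\bibitem{ruskai}
M.~B. Ruskai, Inequalities for quantum entropy: A review with conditions for equality,
\emph{J. Math. Phys.} \textbf{43}, 4358--4375 (2002).

\bibitem{datta-wilde}
N.~Datta and M.~M. Wilde, Quantum Markov chains, sufficiency of quantum channels, and R\'enyi
information measures, arXiv:1501.05636 (2015).

\bibitem{sharma}
N.~Sharma, More on a trace inequality in quantum information theory, arXiv:1512.00226 (2015).

\bibitem{lieb}
E.~H. Lieb, Convex trace functions and the Wigner-Yanase-Dyson conjecture,
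\emph{Adv. Math.} \textbf{11}, 267--288 (1973).

\bibitem{carlen}
E.~A. Carlen, A monotonicity version of a concavity theorem of Lieb, arXiv:2203.02789 (2022).

\bibitem{beigi}
S.~Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality,
\emph{J. Math. Phys.} \textbf{54}, 122202 (2013).

\bibitem{wilde}
M.~M. Wilde, Recoverability in quantum information theory,
\emph{Proc. R. Soc. A} \textbf{471}, 20150338 (2015).

\bibitem{sbt}
D.~Sutter, M.~Berta, and M.~Tomamichel, Multivariate trace inequalities, arXiv:1604.03023 (2016).

\bibitem{yang}
T.-H. Yang, Quantum data processing equality, arXiv:2609.33815 (2026).

\bibitem{rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill (1987).

\bibitem{petz}
D.~Petz, Monotonicity of quantum relative entropy revisited,
\emph{Rev. Math. Phys.} \textbf{15}, 79--91 (2003).

\bibitem{frenkel}
P.~E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality,
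\emph{Quantum} \textbf{7}, 1102 (2023).

\bibitem{yoeli-gour}
G.~Yoeli and G.~Gour, A half-page proof of Frenkel's integral formula, arXiv:2612.06196 (2026).

\bibitem{paulsen}
V.~Paulsen, \emph{Completely Bounded Maps and Operator Algebras},
Cambridge University Press (2002).

\bibitem{mhr}
A.~M\"uller-Hermes and D.~Reeb, Monotonicity of the quantum relative entropy under positive maps,
\emph{Ann. Henri Poincar\'e} \textbf{18}, 1777--1788 (2017).

\end{thebibliography}

\end{document}
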